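# Exponential Growth with Airspeed of the Optimal Disturbance Gain in Tip Control of a Divergence-Prone Flexible Wing

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how well tip feedback can protect a flexible wing from bounded input disturbances as the airspeed $V$ grows. The model is a linear bending–torsion system with Kelvin–Voigt damping, quasi-steady aerodynamic loads and bounded measurable coefficients. The static aerodynamic moment is assumed to be destabilizing along the whole span, and the coupling may have any size. With $m\le3$ collocated tip channels, every causal controller, even a nonlinear or infinite-dimensional one, has an input-to-state gain of at least $\exp((c_*/m-o(1))V)$, where $c_*>0$ is explicit. With three channels, finite-dimensional linear controllers achieve $\exp((2c_*+o(1))V)$. For uncoupled wings with dissipative bending load, the optimal exponent is exactly $2c_*$. The proofs rest on a Weyl law and a resolvent estimate for the coupled, non-self-adjoint problem.

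**Index Terms—** Distributed parameter systems, flexible structures, aeroelasticity, input-to-state stability, performance limitations.

## I. Introduction

Boundary feedback for wings described by coupled beam and string equations has been developed for robotic aircraft [1] and for wings carrying a tip store [2], [3]. More recent designs include linear quadratic Gaussian compensators [5] and rapid stabilization of aeroelastic plates [6]. Lhachemi, Saussié and Zhu [4] treated a wing whose coefficients are only bounded and measurable. They proved exponential stability under a tip feedback and estimated the response to bounded input disturbances.

The result of [4] requires the aerodynamic loads to be small relative to the stiffness. That requirement does not involve the feedback gains, which may be zero. It therefore covers only wings that are already stable once the inertia of the store is cancelled. Active control is wanted at the airspeeds where this fails. The question addressed here is how small the effect of input disturbances can be made at high airspeed, when every causal tip controller is allowed.

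For wings whose static aerodynamic moment is destabilizing along the whole span, the contribution is threefold. First, a unit disturbance can build up an energy that is exponentially large in $V$ while the tip sensors read exactly zero. This bounds the gain of every controller from below. Similar bounds hold for any fixed finite set of actuators or noisy sensors, wherever they are placed. Second, with three tip channels, finite-dimensional controllers keep the gain at most exponential, so the logarithm of the optimal gain has exact order $V$. Third, the exponent of these controllers is optimal for uncoupled wings with dissipative bending load. If the torsional damping is also uniform, each unstable mode asymptotically costs about 14 dB.

That unstable poles and zeros limit performance is classical [7], and Glover [8] expressed the optimal robustness margin as a least Hankel singular value. For matrices with few inputs, exponential lower bounds on the control cost appear in [9]–[11]. Grigoriev and Handel [12] found transient amplification growing exponentially with the size of a locally controlled extended system. Karafyllis and Krstic [13] showed that boundary feedback cannot assign arbitrary disturbance gains to a parabolic equation. These results do not settle the present question. For instance, the bounds of [9], [10] require the eigenvalue locations and the conditioning of an eigenbasis, and neither is available for the coupled wing. Most of our work goes into replacing this information.

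Three ideas are borrowed: disturbances that follow the zero dynamics [14], eigenvalue counting by determinants and subharmonic functions [15], and controller design through a stable closed-loop parameter [22].

Section II collects the tools, and Section III states the problem and the results. The spectrum is analyzed in Section IV. The lower bounds are proved in Section V and the controllers are built in Section VI. Section VII evaluates the exponent, and Section VIII concludes.

## II. Notations and Preliminaries

The essential supremum and infimum of $f$ on $(0,l)$ are $\overline f$ and $\underline f$. Unlabelled norms of functions are $L^2$ norms. Spaces are complexified when a complex frequency $s$ is present. The airspeed $V$ is always taken large. The positive constants $C,c$ do not depend on $V$, but may depend on parameters fixed before $V\to\infty$. In the expressions $C\varepsilon$ and $C\delta$, the constant depends on the wing only.

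**Lemma II.1** ([16, Chs. IV–V]). *Let $p>1$ and $\kappa\ge1$. If the $j$th singular value of an operator $F$ is at most $\kappa j^{-p}$ for all $j$, then $\det(I+F)$ and $\det(I+F)(I+F)^{-1}$ are bounded by $\prod_j(1+\kappa j^{-p})\le\exp(C\kappa^{1/p})$. Both extend holomorphically to all trace-class $F$.*

**Lemma II.2** ([17, Th. 4.1.9]). *Let $u_k$ be subharmonic on a connected open set and locally uniformly bounded above. Unless $u_k\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along this subsequence, $\limsup\sup_Ku_k\le\sup_Ku$ for every compact $K$.*

If $\Delta$ is holomorphic near the closed disc of center $s$ and radius $h$, Jensen's formula gives
$$\log|\Delta(s)|+\sum_{\Delta(\zeta)=0}\log^+\frac{h}{|s-\zeta|}\ \ge\ \frac1{\pi h^2}\int_{|\zeta-s|<h}\log|\Delta| .\tag{1}$$

We also use Weyl's law for measurable coefficients [18]. Let $p,w\in L^\infty(0,l)$ have positive essential infima. With Dirichlet or Neumann conditions at each end, the number of eigenvalues $\lambda<V^2$ of $-(p\varphi')'=\lambda w\varphi$ is
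$$\frac V\pi\int_0^l\sqrt{w/p}\,\mathrm dy+o(V).\tag{2}$$

## III. Problem Formulation and Main Results

### A. Flexible wing model

We use the model of [4] and display the quasi-steady dependence of the loads on the airspeed. The bending $\omega$ and the twist $\phi$ satisfy
$$\begin{aligned}\rho\,\omega_{tt}+\mathsf m_{yy}&=\rho\,(V^2\alpha_\omega\phi+V\beta_\omega\phi_t+V\gamma_\omega\omega_t),\\ I_w\phi_{tt}-\tau_y&=I_w(V^2\alpha_\phi\phi+V\beta_\phi\phi_t+V\gamma_\phi\omega_t)\end{aligned}\tag{3}$$
on $(0,l)$, where $\mathsf m=EI(\omega_{yy}+\eta_\omega\omega_{tyy})$ and $\tau=GJ(\phi_y+\eta_\phi\phi_{ty})$. All coefficients are real, belong to $L^\infty(0,l)$, and are independent of $V$. The structural coefficients $\rho,I_w,EI,GJ,\eta_\omega,\eta_\phi$ have positive essential infima. The following assumption is in force throughout.

**Assumption III.1.** $\underline{\alpha_\phi}>0$.

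Physically, the aerodynamic center lies ahead of the elastic axis.

At the root, $\omega=\omega_y=\phi=0$. At the tip, there are three loads and three collocated displacements:
$$(f_1,f_2,f_3)=(\tau,-\mathsf m_y,\mathsf m)(l,t),\qquad (z_1,z_2,z_3)=(\phi,\omega,\omega_y)(l,t).$$
In the $m$-channel problem, $z=(z_1,\dots,z_m)$ is measured and $f=(f_1,\dots,f_m)$ equals $v+d$, where $v$ is the control and $d$ the disturbance. The other loads vanish. The setting of [4] is $m=2$, with $f$ the net load after cancellation of the store inertia.

### B. Abstract form

Let $\mathcal W$ be the space of $q=(\omega,\phi)\in H^2\times H^1$ satisfying the root conditions. Define symmetric operators $K_0,K_1:\mathcal W\to\mathcal W'$ by
$$\langle K_0q,q\rangle=\int_0^l EI|\omega''|^2+GJ|\phi'|^2,\qquad \langle K_1q,q\rangle=\int_0^l\eta_\omega EI|\omega''|^2+\eta_\phi GJ|\phi'|^2,$$
and set
$$M=\begin{pmatrix}\rho&0\\0&I_w\end{pmatrix},\quad P_0=\begin{pmatrix}0&\rho\alpha_\omega\\0&I_w\alpha_\phi\end{pmatrix},\quad P_1=\begin{pmatrix}\rho\gamma_\omega&\rho\beta_\omega\\ I_w\gamma_\phi&I_w\beta_\phi\end{pmatrix}.$$
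With $B:\mathbb R^m\to\mathcal W'$ defined by $B^*q=z$, the model reads
$$M\ddot q+(K_1-VP_1)\dot q+(K_0-V^2P_0)q=Bf.\tag{4}$$

The state $X=(q,\dot q)$ lies in $\mathcal H=\mathcal W\times L^2$, with the energy norm $\|X\|_{\mathcal H}^2=\langle K_0q,q\rangle+\langle M\dot q,\dot q\rangle$. For $X_0\in\mathcal H$ and any right-hand side $F\in L^2_{\rm loc}(\mathbb R_+;\mathcal W')$, there is a unique solution with $q\in H^1_{\rm loc}(\mathbb R_+;\mathcal W)$ and $X$ continuous [19, Ch. XVIII]. The energy identity and the coercivity of $K_1$ give
$$\tfrac{\mathrm d}{\mathrm dt}\|X\|_{\mathcal H}^2\le CV^2\|X\|_{\mathcal H}^2+C\|F\|_{\mathcal W'}^2.\tag{5}$$

### C. Controllers and optimal gain

A *controller* is any causal map $z\mapsto v\in L^2_{\rm loc}$ that sends $0$ to $0$ and makes the loop well posed. By this we mean that, for all $X_0\in\mathcal H$ and $d\in L^\infty$, there is a global solution, unique on every interval $[0,t]$. The controller may depend on $V$ and on all the coefficients. It has *gain* $g$ if
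$$\|X(t)\|_{\mathcal H}\le\beta(\|X_0\|_{\mathcal H},t)+g\|d\|_\infty\tag{6}$$
along all solutions, for some function $\beta$ of class $\mathcal{KL}$. Let $g_m(V)\in[0,\infty]$ be the infimum of the gains of all $m$-channel controllers.

For $x>-1/\overline{\eta_\phi}$, put
$$n(x)=\frac1\pi\int_0^l\sqrt{\frac{I_w\alpha_\phi}{GJ\,(1+\eta_\phi x)}}\,\mathrm dy,\qquad \mathrm d\nu(x)=-n'(x)\,\mathrm dx,$$
and define the finite positive constant
$$c_*=\sup_{x>0}\int_0^\infty\log\Big|\frac{x+t}{x-t}\Big|\,\mathrm d\nu(t).\tag{7}$$

**Theorem III.2.** *Under Assumption III.1, the following hold as $V\to\infty$.*

1. *For $m=1,2,3$, we have $g_m(V)\ge\exp((c_*/m-o(1))V)$.*
2. *We have $g_3(V)\le\exp((2c_*+o(1))V)$, and finite-dimensional, strictly proper, linear time-invariant controllers achieve this bound. The same is true of $g_1$ and $g_2$ if $\gamma_\phi=0$ and $\gamma_\omega\le0$.*
3. *If $\alpha_\omega=\beta_\omega=\gamma_\phi=0$ and $\gamma_\omega\le0$, then $V^{-1}\log g_m(V)\to2c_*$ for $m=1,2,3$.*

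The estimate in [4] also contains $\|\dot d\|_\infty$. The proof will show that item 1 persists when (6) is weakened in this way. Moving or adding devices does not remove the exponential either.

**Theorem III.3.** *Under Assumption III.1, let $m\ge1$ and let $B:\mathbb R^m\to\mathcal W'$ be any linear map independent of $V$.*

1. *For each large $V$, there is an initial state of norm one such that every input keeping the solution of (4) bounded satisfies $\|f\|_\infty\ge\exp((c_*/m-o(1))V)$.*
2. *A controller that reads only $B^*q+e$ has gain at least $\exp((c_*/m-o(1))V)$ from the noise $e$ to the state, whatever loads it may apply.*

## IV. Spectral Assessment

### A. Characteristic determinants

In this section, $m\in\{0,1,2,3\}$ and the wing is constrained to
$$\mathcal W_m=\{q\in\mathcal W:\ z_1=\dots=z_m=0\},\qquad\mathcal W_0=\mathcal W.$$
Consider $T(s)=K(s)+Z(s):\mathcal W_m\to\mathcal W_m'$, where
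$$K(s)=K_0+sK_1=\operatorname{diag}(K_\omega,K_\phi),\qquad Z(s)=s^2M-sVP_1-V^2P_0=(Z_{ij}).$$
Unless stated otherwise, inverses are normed from $\mathcal W_m'$ to $\mathcal W_m$. Set
$$3\sigma=1/\max(\overline{\eta_\omega},\overline{\eta_\phi}),\qquad\sigma_1=1/\min(\underline{\eta_\omega},\underline{\eta_\phi}),\qquad r_0=4\sigma_1+4,$$
and let $\Sigma=[-\sigma_1,-3\sigma]$ and $\Pi=\{\operatorname{Re}s>-2\sigma\}$. The Lax–Milgram lemma gives $\|K(s)^{-1}\|\le C/\operatorname{dist}(s,\Sigma)$.

An operator of norm one from $\mathcal W_m'$ to $\mathcal W_m$ has singular values $O(j^{-2})$ on $L^2$. For the bending component alone, they are $O(j^{-4})$. Hence
$$\Delta=\det(I+K^{-1}Z),\qquad \Delta_\phi=\det(I+K_\phi^{-1}Z_{22})$$
are holomorphic off $\Sigma$. Since $T^{-1}=K^{-1}-K^{-1}Z(I+K^{-1}Z)^{-1}K^{-1}$, so is $\Delta T^{-1}$. Outside any fixed neighborhood of $\Sigma$, Lemma II.1 yields
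$$|\Delta|+|\Delta_\phi|+\|\Delta T^{-1}\|\le e^{Ck(s)},\qquad k(s)=\frac{V+|s|}{\sqrt{1+|s|}}.\tag{8}$$

The zeros $s_j$ of $\Delta$ in $\Pi$, repeated according to their order, are the *modes*. Let $\mathcal A$ be the generator of the constrained wing on $\mathcal W_m\times L^2$. The equation $(s-\mathcal A)(q,p)=(q_0,p_0)$ is equivalent to
$$p=sq-q_0,\qquad T(s)q=M(sq_0+p_0)+(K_1-VP_1)q_0.\tag{9}$$
Thus the modes are the eigenvalues of $\mathcal A$ in $\Pi$, with their algebraic multiplicities [20]. We write $T_\phi=K_\phi+Z_{22}$ for the torsion block.

**Lemma IV.1.** *There is $R\ge1$ such that the following hold for large $V$.*

1. *If $s\in\Pi$ and $|s|\ge RV$, then $\|T(s)^{-1}\|\le C/|s|$.*
2. *Let $\theta(s)=1$ if $|\arg s|\ge3\pi/4$ and $r_0\le|s|\le V/R$, and let $\theta(s)=|\operatorname{Im}s|/(1+|s|)$ otherwise. Then*
$$|\langle T_\phi(s)\varphi,\varphi\rangle|\ge c\,\theta(s)\mathcal N,\qquad\mathcal N=(1+|s|)\|\varphi'\|^2+(V+|s|)^2\|\varphi\|^2.\tag{10}$$
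3. *The zeros of $\Delta_\phi$ in $\operatorname{Re}s>-3\sigma$ are real, semisimple eigenvalues, and*
$$\langle T_\phi'(s)\varphi,\varphi\rangle\ge c\|\varphi'\|^2\quad\text{for }\varphi\in\ker T_\phi(s).\tag{11}$$
*For fixed $x>-3\sigma$, the number of these zeros in $(x,\infty)$ is $Vn(x)+o(V)$.*

**Proof.** For large $|s|$ in $\Pi$, the arguments of $\langle K(s)q,q\rangle$ and $s^2\langle Mq,q\rangle$ differ by at most $2\pi/3$. Their sum therefore has modulus at least $c(|s|\|q\|_{\mathcal W}^2+|s|^2\|q\|^2)$. This absorbs the aerodynamic terms when $|s|\ge RV$ and $R$ is large, which proves item 1.

Write $t(s)=\langle T_\phi(s)\varphi,\varphi\rangle=a_0+sa_1-V^2e_0-sVe_1+s^2\mu$. The coefficients are real and satisfy
$$a_0\le\sigma_1a_1,\qquad a_1\asymp\|\varphi'\|^2,\qquad e_0\asymp\mu\asymp\|\varphi\|^2,\qquad |e_1|\le C\|\varphi\|^2.$$
For real $\lambda$ and nonreal $s$,
$$\frac{\operatorname{Im}[(\bar s+\lambda)t(s)]}{\operatorname{Im}s}=\lambda a_1-a_0+V^2e_0+|s|^2\mu+\lambda(2\mu\operatorname{Re}s-Ve_1).$$
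Take $\lambda=2\sigma_1+c_0|s|$ with $c_0>0$ small. The right-hand side is then at least $c\mathcal N$, which gives (10) with the second value of $\theta$. In the region where $\theta=1$, we have directly $-\operatorname{Re}t(s)\ge c\mathcal N$ if $R$ is large.

For real $s$, the right-hand side above equals $(s+\lambda)t'(s)-t(s)$. This proves (11), which excludes Jordan chains. It also shows that the eigenvalues of the self-adjoint operator $T_\phi(x)$ cross zero only upward as $x$ increases. Since $T_\phi(x)>0$ for large $x$, the number of zeros in $(x,\infty)$ equals the number of negative eigenvalues of $T_\phi(x)$. Finally, $Z_{22}(x)=-V^2I_w\alpha_\phi(1+O(1/V))$, so the count follows from (2) and the min–max principle. □

### B. Effect of the coupling

Where $\theta>0$, the Schur complement formula gives $\Delta=\Delta_\phi D$, with
$$D=\det(I+K_\omega^{-1}S),\qquad S=Z_{11}-Z_{12}T_\phi^{-1}Z_{21}.$$
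The coupling is not a small perturbation, and a direct lower bound for $D$ is available only at frequencies of order $V$. We carry that bound to lower frequencies through a sector around the negative real axis. The sector is wide enough for the loss to be $o(V)$.

**Lemma IV.2.** *Where $\theta>0$,*
$$|D|+\|DT^{-1}\|\le\exp\big(C(V+|s|)^{1/4}\theta^{-1/2}\big).\tag{12}$$
*For each $r\in[2r_0,RV]$, there is a point $s$ with $|s|=r$, $|\arg s|\ge\pi/4$, $\theta(s)\ge c$, and*
$$\log|D(s)|\ge-CV^{11/12}r^{-2/3}.\tag{13}$$

**Proof.** On $L^2$, we have $\|Z_{12}\|\le CV(V+|s|)$ and $\|Z_{21}\|\le CV|s|$. By (10), $T_\phi^{-1}$ has norm at most $C\theta^{-1}(V+|s|)^{-2}$ on $L^2$. Hence
$$\|S\|_{L^2\to L^2}\le C|s|(V+|s|)/\theta.\tag{14}$$
Also $\|K_\omega^{-1}\|\le C/(\theta(1+|s|))$. Apply Lemma II.1 with $p=4$ and $\kappa=C(V+|s|)/\theta^2$. The other factors in the block formula for $T^{-1}$ are polynomially bounded in $\kappa$, so (12) follows.

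The operator $(K_\omega+S)^{-1}$ is a block of $T^{-1}$, and so has norm $O(1/V)$ at $s=iRV$. Since $1/D=\det(I-(K_\omega+S)^{-1}S)$, Lemma II.1 gives $\log|D(iRV)|\ge-CV^{1/4}$.

The functions $\zeta\mapsto V^{-1/4}\log|D(V\zeta)|$ are thus subharmonic in the upper half-plane, locally uniformly bounded above, and bounded below at $iR$. For $1/(4R)\le\varrho\le R$, consider the arc $|\zeta|=\varrho$, $\pi/2\le\arg\zeta\le3\pi/4$. In a fixed relatively compact subdomain, the harmonic measures of these arcs at $iR$ are bounded below. By the two-constants theorem, each arc contains a point where the function is at least $-C$. This proves (13) for $r\ge V/(4R)$.

For smaller $r$, put $r_1=V/R$ and consider the domain $r<|s|<r_1$, $|\arg(-s)|<3\pi/4$. On its closure, $\theta\ge c$, so $\log|D|\le CV^{1/4}$. The harmonic function
$$\psi(s)=\cos\big(\tfrac23\arg(-s)\big)\Big[(r/|s|)^{2/3}-(r|s|/r_1^2)^{2/3}\Big]$$
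is at most $1$ on the inner arc and vanishes on the rest of the boundary. If $\log|D|\le-L\le0$ on the inner arc, the maximum principle gives $\log|D|\le CV^{1/4}-L\psi$.

Evaluate this inequality at the point already found on $|s|=r_1/2$. There $\psi\ge c(r/V)^{2/3}$, so $L\le CV^{1/4}(V/r)^{2/3}$. This is (13). □

### C. Weyl law and resolvent estimate

For $0<h<\min(1,\sigma)$, put $\Xi_h(s)=\sum_j\log^+(h/|s-s_j|)$.

**Theorem IV.3.** *Under Assumption III.1, the following hold for each $m\in\{0,1,2,3\}$.*

1. *For every continuous $\chi$ with compact support in $\Pi$, $V^{-1}\sum_j\chi(s_j)\to\int\chi\,\mathrm d\nu$.*
2. *There is $C_0$ such that, for all $r\ge0$ and large $V$, at most $C_0V/\sqrt{1+r}$ modes satisfy $|s_j|\ge r$.*
3. *For fixed $\varepsilon,h>0$ and large $V$,*
$$\log\|T(s)^{-1}\|\le\varepsilon V+\Xi_h(s)\qquad(\operatorname{Re}s\ge-\sigma).$$

*In particular, the number of unstable modes is $n(0)V+o(V)$.*

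**Proof.** We treat large and bounded frequencies separately.

*Large frequencies.* At the points given by Lemma IV.2, (10) yields $\|T_\phi^{-1}\|\le C/r$. Applying Lemma II.1 to $1/\Delta_\phi=\det(I-T_\phi^{-1}Z_{22})$ and using (13), we find that at these points
$$\log|\Delta_\phi|\ge-CV/\sqrt r,\qquad \log|\Delta|\ge-CV/\sqrt r.\tag{15}$$
By (8), (15) and Lemma II.2, the functions $V^{-1}\sqrt r\log|\Delta(r\zeta)|$ with $r\in[2r_0,RV]$ form a bounded family in $L^1_{\rm loc}(\{1/2<|\zeta|<4\})$. Their Laplacians therefore have locally bounded mass. So $\Delta$ has at most $CV/\sqrt r$ zeros in $3r/4\le|s|\le2r$. Dyadic summation and Lemma IV.1(1) prove item 2 for $r\ge2r_0$.

Now let $|s|=r$ and $\operatorname{Re}s\ge-\sigma$, and apply (1) with radius $r/4$. Its right-hand side is at least $-CV/\sqrt r$. Together with (8) and the zero count, this gives
$$\log\|T(s)^{-1}\|\le CVr^{-1/2}\log(r/h)+\Xi_h(s).$$
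With Lemma IV.1(1), this proves item 3 outside a disc whose radius is independent of $V$.

*Bounded frequencies.* It suffices to argue along subsequences. By (8), (15) and Lemma II.2, we may assume that $V^{-1}\log|\Delta|\to u$ and $V^{-1}\log|\Delta_\phi|\to u_\phi$ in $L^1_{\rm loc}(\mathbb C\setminus\Sigma)$.

On compact subsets of the connected set $\mathbb C\setminus[-r_0,\infty)$, (12) gives $V^{-1}\log|D|\le o(1)$. By (13), this function is at least $-o(1)$ somewhere on the compact arc $|s|=2r_0$, $|\arg s|\ge\pi/4$. By Lemma II.2, its subharmonic limit is nonpositive and attains the value zero. The limit therefore vanishes identically, and $u=u_\phi$.

Taking Laplacians shows that the normalized zero measures of $\Delta$ and $\Delta_\phi$ have the same limit. By Lemma IV.1(3), this limit is $\nu$ in $\operatorname{Re}s>-3\sigma$. This proves item 1 and completes item 2. Moreover, $u$ is continuous in that half-plane, because $\nu$ has a locally bounded density on the real axis.

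The function $V^{-1}\log\|\Delta T^{-1}\|$ is subharmonic. By (12), it is bounded on compact sets by
$$V^{-1}\log|\Delta_\phi|+CV^{-3/4}|\operatorname{Im}s|^{-1/2}.$$
Averaging over small discs and using the continuity of $u$, we obtain $\log\|\Delta T^{-1}\|\le Vu+o(V)$ locally uniformly. On the other hand, (1) and the sub-mean value property of $u$ give $\log|\Delta|\ge Vu-o(V)-\Xi_h$, uniformly on bounded subsets of $\operatorname{Re}s\ge-\sigma$. Subtraction completes item 3. □

Given $\varepsilon$ and $h$, call a vertical or horizontal line *good* if $\Xi_h\le\varepsilon V$ on it. On the line $\operatorname{Re}s=x$, the function $\Xi_h$ is at most $\sum_j\log^+(h/|x-\operatorname{Re}s_j|)$, whose integral in $x$ is at most $2C_0hV$. So the vertical lines that are not good have abscissas in a set of measure at most $2C_0h/\varepsilon$. The same holds for horizontal lines. This measure can be made arbitrarily small by the choice of $h$. On a good line,
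$$\|T(s)^{-1}\|\le e^{2\varepsilon V}\qquad(\operatorname{Re}s\ge-\sigma).\tag{16}$$

All arguments of this section, and the lemmas of the next two, also apply to the torsion equation alone. One deletes the bending component and takes $D=1$.

## V. Lower Bounds on the Gain

### A. Large motions with small outputs

The next lemma needs no diagonalizability.

**Lemma V.1.** *Let $A\in\mathbb R^{N\times N}$ have eigenvalues $\lambda_j$ with positive real parts, let $H\in\mathbb R^{m\times N}$, and let $x>0$ not be an eigenvalue. Put $\ell=2\sum_j|\lambda_j|$. Either $He^{tA}\xi\equiv0$ for some $\xi\ne0$, or there is $\xi\in\mathbb R^N$ such that*
$$|HA^ie^{tA}\xi|\le(2\ell)^{i+1}\quad(t\le0,\ i\ge0),\qquad |H(x-A)^{-1}\xi|\ge\prod_j\Big|\frac{x+\lambda_j}{x-\lambda_j}\Big|^{1/m}-1.$$

**Proof.** If the first alternative fails, the Gramian $\int_{-\infty}^0e^{tA^\top}H^\top He^{tA}\,\mathrm dt$ is positive definite. Change coordinates to make it the identity. Then $A+A^\top=H^\top H$. Hence $\|H\|^2\le2\operatorname{tr}A\le\ell$, and $\|e^{tA}\|\le1$ for $t\le0$. In a Schur basis, the strictly upper triangular parts of $A$ and $H^\top H$ agree, so $\|A\|\le2\ell$. Finally,
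$$\det\big(I+H(x-A)^{-1}H^\top\big)=\frac{\det(x+A^\top)}{\det(x-A)}.$$
By Hadamard's inequality, some column of this $m\times m$ matrix has norm at least the $m$th root of the modulus of the determinant. Take for $\xi$ the corresponding column of $H^\top$. □

**Lemma V.2.** *Let $\mathcal A$ be one of the generators of Section IV, or its adjoint. For a fixed $m\ge1$, let $H:D(\mathcal A)\to\mathbb R^m$ be linear and satisfy*
$$|HX|\le CV^2(\|X\|_{\mathcal H}+\|\mathcal AX\|_{\mathcal H}).\tag{17}$$
*For every $\varepsilon>0$, there is $a\in(0,1)$ with the following property. For large $V$, the real spectral subspace $E$ of the modes in $\{\operatorname{Re}s>2a,\ |s|<1/a\}$ contains a vector $\xi$ with*
$$\|\xi\|_{\mathcal H}\ge e^{(c_*/m-5\varepsilon)V},\qquad|\partial_t^iHe^{t\mathcal A}\xi|\le e^{at}\quad(t\le0,\ i=0,1,2).\tag{18}$$

**Proof.** By (7), we can choose $x_*>0$ and a continuous $\chi\ge0$, compactly supported in $\operatorname{Re}s>0$, such that $\int\chi\,\mathrm d\nu>c_*-\varepsilon$ and $\chi(s)<\log|(x_*+s)/(x_*-s)|$ on the support of $\chi$. For small $a$, this support lies in $\{\operatorname{Re}s>2a,\ |s|<1/a\}$, and throughout that set
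$$\chi(s)\le\log\Big|\frac{x+s-2a}{x-s}\Big|\qquad\text{whenever }|x-x_*|\le a.$$
Choose such an $x$ on a good vertical line. By (9), (16) and (17), $\|H(x-\mathcal A)^{-1}\|\le e^{3\varepsilon V}$.

Apply Lemma V.1 to $\mathcal A|_E-a$ at the point $x-a$. In the first alternative, a large multiple of $\xi$ satisfies (18). In the second, Theorem IV.3 shows that $\ell=O(V)$ and that the product in Lemma V.1 is at least $e^{(c_*-\varepsilon)V/m}$. Hence
$$\|\xi\|_{\mathcal H}\ge e^{-3\varepsilon V}\big(e^{(c_*-\varepsilon)V/m}-1\big).$$
Dividing $\xi$ by $V^4$ gives (18). □

### B. Disturbances that the tip sensors cannot see

**Proof of Theorem III.2(1).** Let $\mathcal A$ be the generator constrained to $\mathcal W_m$. For $X=(q,p)\in D(\mathcal A)$, write $\mathcal AX=(p,p_1)$. The functional
$$Mp_1+(K_1-VP_1)p+(K_0-V^2P_0)q\in\mathcal W'$$
vanishes on $\mathcal W_m$. It therefore equals $B(HX)$ for a unique $HX\in\mathbb R^m$, which is the reaction of the constraint. This map $H$ satisfies (17).

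Take $\xi$ from Lemma V.2 and $t_0>0$. On $[0,t_0]$, set
$$X(t)=e^{(t-t_0)\mathcal A}\xi,\qquad d(t)=HX(t),\tag{19}$$
and let $d=0$ afterward. On $[0,t_0]$, $X$ solves the unconstrained equation (4) with $f=d$, and $z\equiv0$. Every controller returns $v=0$ on this interval. Thus (19) is the closed-loop trajectory for every controller.

Since $\|d\|_\infty\le1$, (6) gives
$$\|\xi\|_{\mathcal H}\le\beta(\|e^{-t_0\mathcal A}\xi\|_{\mathcal H},t_0)+g.$$
Letting $t_0\to\infty$ yields $g\ge e^{(c_*/m-5\varepsilon)V}$. □

By (18), $d$ can instead be continued after $t_0$ with a $C^2$ norm bounded independently of $V$. This justifies the remark following Theorem III.2.

**Proof of Theorem III.3.** Let $\mathcal A$ be the unconstrained generator. For item 2, apply Lemma V.2 with $H(q,p)=B^*q$. The noise $e=-HX$ hides the free motion $X(t)=e^{(t-t_0)\mathcal A}\xi$, and we conclude as above.

For item 1, let $\mathcal A_0$ be the generator at $V=0$. Then $\|\mathcal A-\mathcal A_0\|\le CV^2$, and $\mathcal A_0^*$ is the conjugate of $\mathcal A_0$ by $(q,p)\mapsto(q,-p)$. Hence $H(q,p)=B^*p$ satisfies (17) for $\mathcal A^*$. Take the corresponding $\xi$ and set $X_0=\xi/\|\xi\|_{\mathcal H}$. Along solutions of (4),
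$$\tfrac{\mathrm d}{\mathrm dt}\langle X(t),e^{-t\mathcal A^*}\xi\rangle_{\mathcal H}=f(t)\cdot He^{-t\mathcal A^*}\xi.$$
If $X$ is bounded, integration over $\mathbb R_+$ gives $\|\xi\|_{\mathcal H}\le\|f\|_\infty/a$. □

### C. Doubling of the exponent for uncoupled wings

The hidden motion must still be arrested after time $t_0$. For uncoupled wings, this costs the same exponential factor again.

**Lemma V.3.** *If $\alpha_\omega=\beta_\omega=\gamma_\phi=0$, then $g_m(V)\ge\exp((2c_*-o(1))V)$ for $m=1,2,3$.*

**Proof.** Apply Lemma V.2 to the torsion equation with $\phi(l)=0$, taking for $H$ the scalar reaction torque. By Lemma IV.1(3), $\xi=\sum_j(\varphi_j,s_j\varphi_j)$, where the $\varphi_j$ are real eigenfunctions and the $s_j\in(2a,1/a)$ are distinct. The sum has $O(V)$ terms, and $\|\xi\|_{\mathcal H}\ge e^{(c_*-5\varepsilon)V}$.

Use (19) with $\omega=0$ and the disturbance in the first channel, and let the closed loop continue after $t_0$. For $t\ge t_0$, set $\varphi(t)=\sum_je^{-s_j(t-t_0)}\varphi_j$ and
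$$J(t)=\langle I_w\dot\phi,\varphi\rangle-\langle I_w\phi,\dot\varphi\rangle+\langle T_\phi'(0)\phi,\varphi\rangle .$$
The torsion forms are symmetric and $\varphi$ vanishes at the tip. The applied torque therefore drops out of $\dot J$, and
$$\dot J(t)=-z_1(t)\,He^{(t_0-t)\mathcal A}\xi.$$
Under (6), $X$ is bounded, so $J(t)\to0$. By (18), $J(t_0)\le C\sup_{t\ge t_0}\|X(t)\|_{\mathcal H}$.

On the other hand,
$$J(t_0)=\sum_{i,j}\big\langle\big((s_i+s_j)I_w+T_\phi'(0)\big)\varphi_i,\varphi_j\big\rangle.$$
An off-diagonal term, multiplied by $s_i-s_j$, equals $\langle(T_\phi(s_i)-T_\phi(s_j))\varphi_i,\varphi_j\rangle=0$. By (11), the diagonal terms sum to at least $c\sum_j\|\varphi_j'\|^2\ge c\|\xi\|_{\mathcal H}^2/V$. Letting $t_0\to\infty$ in (6) gives $g\ge c\|\xi\|_{\mathcal H}^2/V$. □

## VI. Controller Design

In this section, there are three channels and $T$ acts on the unconstrained space $\mathcal W$.

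### A. Reconstruction from tip data

A holomorphic family $\Psi(s):\mathbb C^3\to\mathcal W$ is a *reconstruction* on a set if $(I-\Psi B^*)T^{-1}$ is holomorphic near that set. By density, it suffices to check this after applying the operator to $F\in L^2$.

**Lemma VI.1.** *For each $\varepsilon>0$, there are $0<\kappa<1<L$ such that the following hold for large $V$.*

1. *There is a reconstruction $\Psi_0$ on $\Pi$ with $\|\Psi_0(s)\|\le e^{\varepsilon V}$ whenever $|s|\le3RV$ and either $|\operatorname{Im}s|\le\kappa$ or $|s|\ge L$.*
2. *On any fixed compact subset of $\Pi\setminus\mathbb R$, there is a reconstruction $\Psi_1$ with $\|\Psi_1\|\le e^{\varepsilon V}$.*

*The same statements hold for the transposed pencil $T^\top$.*

**Proof.** Let $(w,\varphi)=T(s)^{-1}F$ with $F\in L^2$. Put $p_s=GJ(1+\eta_\phi s)$, $\tau=p_s\varphi'$ and $\mathsf m=EI(1+\eta_\omega s)w''$. Then
$$\mathsf m''=F_1-Z_{11}w-Z_{12}\varphi,\qquad\tau'=Z_{21}w+Z_{22}\varphi-F_2,\tag{20}$$
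and $\tau(l)=\mathsf m(l)=\mathsf m'(l)=0$. Together with $z=B^*(w,\varphi)$, these are complete Cauchy data at $y=l$. The solution of this Cauchy problem is linear in $(z,F)$ and holomorphic in $s\in\Pi$.

Fix a bounded projection of $H^2\times H^1$ onto $\mathcal W$. Let $\Psi_0(s)z$ be the projection of the solution with data $(z,0)$. Then $(I-\Psi_0B^*)T^{-1}F$ is the projection of the solution with data $(0,F)$. So $\Psi_0$ is a reconstruction.

To estimate it, take $F=0$ and write $k=k(s)$ and $\varsigma=1+|s|$. The vector
$$\big(\varphi,\ \tau/(\varsigma k),\ w,\ w'/k,\ \mathsf m/(\varsigma k^2),\ \mathsf m'/(\varsigma k^3)\big)$$
solves a first-order system whose matrix is $O(k)$. Hence $\|\Psi_0\|\le e^{Ck}$. This is at most $e^{\varepsilon V}$ for $L\le|s|\le3RV$ if $L$ is large.

For $|s|\le L$, use instead $Y=(V\varphi,\tau,V^{1/2}w,w',V^{-1/2}\mathsf m,V^{-1}\mathsf m')$. Since $Z_{12}=O(V^2)$ and $Z_{11},Z_{21}=O(V)$,
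$$Y'=V\big(Y_2/p_s,\,-I_w\alpha_\phi Y_1,\,0,0,0,0\big)+O(V^{1/2})|Y|.$$
Let $\mathsf a$ and $\mathsf b$ be mollifications of $I_w\alpha_\phi$ and $1/p_{\operatorname{Re}s}$ that keep their positive upper and lower bounds. Then $\mathcal E=\mathsf a|Y_1|^2+\mathsf b|Y_2|^2+\sum_{i\ge3}|Y_i|^2$ satisfies
$$|\mathcal E'|\le\Big[CV\big(|\mathsf a-I_w\alpha_\phi|+|\mathsf b-1/p_s|\big)+C'V^{1/2}\Big]\mathcal E,$$
where only $C'$ depends on the mollification. The functions $1/p_x$ with $x\in[-2\sigma,L]$ form a compact subset of $L^1$. A fine mollification and a small $\kappa$ therefore make both differences uniformly small in $L^1$ for $|\operatorname{Im}s|\le\kappa$. Gronwall's inequality completes item 1.

For item 2, substitute $\varphi=T_\phi^{-1}(F_2-Z_{21}w)$ into the first equation of (20). This gives
$$(I+\mathcal IS)w=z_2+(y-l)z_3+\mathcal I(F_1-Z_{12}T_\phi^{-1}F_2).$$
Here $\mathcal I$ consists of two integrations from $l$, division by $EI(1+\eta_\omega s)$, and two more integrations from $l$. In the weighted norm $\|e^{\sqrt Vy}\,\cdot\,\|$, each integration has norm at most $V^{-1/2}$, so $\|\mathcal I\|\le CV^{-2}$.

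As in the Combes–Thomas argument [21], conjugation by the weight changes the form of $T_\phi$ by $O(\sqrt V\|\varphi\|\|\varphi'\|+V\|\varphi\|^2)$. This is absorbed by (10). Thus the bound $\|S\|\le CV$ from (14) persists in the weighted norm, and a Neumann series inverts $I+\mathcal IS$ holomorphically. Projecting the solution with data $(z,0)$ as before gives a reconstruction of norm at most $e^{C\sqrt V}$.

Transposition exchanges $Z_{12}$ and $Z_{21}$. The estimate for $|s|\ge L$ is unaffected. For bounded $s$, taking $Vw$ as the bending unknown restores the orders used above. □

The local reconstructions are now merged into a rational one. This is the step that produces $c_*$.

**Lemma VI.2.** *For small $\varepsilon>0$ and large $V$, there are $\delta\in[\varepsilon,2\varepsilon]$, with $\operatorname{Re}s=-\delta$ a good line, and rational reconstructions $\Lambda$ for $T$ and $\tilde\Lambda$ for $T^\top$ on $\operatorname{Re}s\ge-\delta$, such that*
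$$\|\Lambda(s)\|+\|\tilde\Lambda(s)\|\le e^{(c_*+C\varepsilon)V}(1+|s|)^{-2}\qquad(\operatorname{Re}s=-\delta).\tag{21}$$

**Proof.** Fix $\kappa$ and $L$ from Lemma VI.1, and then take $h$ small. Choose $\delta\in[\varepsilon,2\varepsilon]$ so that the vertical lines at $-\delta$ and at $x_0=-\delta+V^{-4}$ are good and no mode lies between them. The excluded values of $\delta$ have measure at most $4C_0h/\varepsilon+O(V^{-3})$.

Next choose $\kappa_1\in[\kappa/2,\kappa]$ and $L_1,L_2\in[L,L+1]$ so that the sides of the rectangles
$$\Omega_\pm=\{x_0\le\operatorname{Re}s\le L_1,\ \kappa_1\le\pm\operatorname{Im}s\le L_2\}$$
lie on good lines. Let $\Omega_0$ be the remainder of the rectangle $x_0\le\operatorname{Re}s\le2RV$, $|\operatorname{Im}s|\le2RV$. Put $\Psi=\Psi_0$ on $\Omega_0$ and $\Psi=\Psi_1$ on $\Omega_\pm$. On the boundary of each region, $\|\Psi\|\le e^{\varepsilon V}$ and $\Xi_h\le\varepsilon V$.

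Define
$$b(s)=\frac1{s+2\sigma}\prod_{\operatorname{Re}s_j>-\delta}\frac{s-s_j}{s+\bar s_j+2\delta},\qquad \chi_s(\zeta)=\log^+\frac{|s+\bar\zeta+2\delta|}{\max(|s-\zeta|,h)}.$$
For $\operatorname{Re}s\ge-\delta$,
$$-\log|(s+2\sigma)b(s)|\le\sum_j\chi_s(s_j)+\Xi_h(s).$$
The functions $\chi_s$ are $(2/h)$-Lipschitz, vanish on $\operatorname{Re}\zeta\le-\delta$, and are bounded by $\log(1+2(|\zeta|+\delta)/h)$. Items 1 and 2 of Theorem IV.3 and the Arzelà–Ascoli theorem therefore give
$$\sum_j\chi_s(s_j)\le V\int\chi_s\,\mathrm d\nu+o(V),$$
uniformly in $s$ and $\delta$. With $x=\operatorname{Re}s+\delta$,
$$\int\chi_s\,\mathrm d\nu\le\int_0^\infty\log\Big|\frac{x+t}{x-t}\Big|\,|n'(t-\delta)|\,\mathrm dt\le(1+C\delta)c_*,$$
because $|n'(t-\delta)|\le(1+C\delta)|n'(t)|$. Thus $1/|b|\le e^{(c_*+C\varepsilon)V}$ on the three boundaries.

Let $\Lambda/b$ be the sum of the principal parts of $\Psi/b$ at the zeros of $b$. Near each such zero, $\Lambda-\Psi$ is $b$ times a holomorphic function. Since $bT^{-1}$ is holomorphic on $\operatorname{Re}s\ge-\delta$, $\Lambda$ is a reconstruction there. On $\operatorname{Re}s=-\delta$,
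$$\Lambda(s)=\frac{b(s)}{2\pi i}\sum_{\iota\in\{0,+,-\}}\oint_{\partial\Omega_\iota}\frac{\Psi(\zeta)}{b(\zeta)}\,\frac{\mathrm d\zeta}{s-\zeta}.$$
Here $|b(s)|=|s+2\sigma|^{-1}$, the contours have length $O(V)$, and $|s-\zeta|^{-1}\le CV^5/(1+|s|)$. This proves (21) for $\Lambda$. The same $b$ and the same contours serve for $T^\top$. □

### B. Closed-loop stability

**Proof of Theorem III.2(2) and (3).** Put $\Gamma=\tilde\Lambda^\top$. The functions $\Lambda_1=(I-\Lambda B^*)T^{-1}$ and $\Gamma_1=T^{-1}(I-B\Gamma)$ are holomorphic on $\operatorname{Re}s\ge-\delta$. Define the $3\times3$ matrix
$$W=\Gamma T\Lambda.$$
It is rational and strictly proper. By (21) and the maximum principle, it is bounded by $e^{(2c_*+C\varepsilon)V}$ on that half-plane. The identities
$$\begin{gathered}T^{-1}BW=\Lambda-\Gamma_1T\Lambda,\qquad WB^*T^{-1}=\Gamma-\Gamma T\Lambda_1,\\ T^{-1}-T^{-1}BWB^*T^{-1}=\Gamma_1+\Lambda_1-\Gamma_1T\Lambda_1\end{gathered}\tag{22}$$
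show that the three left-hand sides are holomorphic there. These properties survive the replacement of $W(s)$ by $\frac12\big(W(s)+\overline{W(\bar s)}\big)$, so we may take $W$ real.

The plant $G=B^*T^{-1}B$ has finitely many poles in the half-plane, none on its boundary, and vanishes at infinity. Subtract its principal parts, map the half-plane onto the disc, and approximate by polynomials. This gives $G=G_0+G_1$, where $G_0$ is real, rational and strictly proper, and $G_1$ is holomorphic with $\sup\|G_1\|\,\sup\|W\|\le1/2$.

The controller is a minimal realization, started at rest, of
$$\hat v=-(I-WG_0)^{-1}W\hat z.\tag{23}$$
By (5) and Gronwall's inequality, the loop is well posed and its solutions grow at most exponentially.

First take $X_0=0$, add a load $F$ to (4), and add a noise $e$ to the measurement. Put
$$W_1=(I+WG_1)^{-1}W=W-WG_1(I+WG_1)^{-1}W.$$
The closed loop satisfies
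$$\hat v=-W_1(B^*T^{-1}\hat F+\hat e),\qquad \hat q=(T^{-1}-T^{-1}BW_1B^*T^{-1})\hat F-T^{-1}BW_1\hat e.$$
The difference $W_1-W$ has a factor $W$ on each side. By (22), all these transfer functions are holomorphic on $\operatorname{Re}s\ge-\delta$.

By Lemma IV.1(1), (16) and the maximum principle, the map $(\hat F,\hat e)\mapsto(\hat q,s\hat q,\hat v)$ is bounded there by $e^{(2c_*+C\varepsilon)V}$. Plancherel's theorem and causality give the same bound in the $L^2(0,t)$ norms with weight $e^{\delta t'}$. Inserting this into (5) yields
$$\|X(t)\|_{\mathcal H}^2\le e^{2(2c_*+C\varepsilon)V}\int_0^te^{-2\delta(t-t')}\big(\|F(t')\|_{\mathcal W'}^2+|e(t')|^2\big)\,\mathrm dt'.\tag{24}$$
Taking $F=Bd$ and $e=0$ gives the gain $e^{(2c_*+C\varepsilon)V}$.

For $X_0\ne0$, subtract from $q$ the free motion multiplied by a smooth cutoff that equals $1$ near $t=0$ and vanishes for $t\ge1$. This produces additional terms $F$ and $e$, supported in $[0,1]$, with $L^2$ norms at most $C_V\|X_0\|_{\mathcal H}$ for a constant $C_V$ depending on $V$. Hence (24) proves (6) with $\beta(r,t)=C_Ve^{-\delta t}r$. The controller state is bounded as well, because the realization is observable and its input and output obey the same weighted $L^2$ estimates. Since $\varepsilon$ is arbitrary, the bound on $g_3$ follows.

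Now suppose that $\gamma_\phi=0$ and $\gamma_\omega\le0$. The torsion equation is then autonomous, and the construction above applies to it with the first channel only and $\Psi_1=0$. Leave the bending uncontrolled. Its damping operator $\mathcal D=K_\omega'-V\rho\gamma_\omega$ is symmetric and coercive, uniformly in $V$. With $X_\omega=(\omega,\dot\omega)$ and a small fixed $c_1>0$, the functional
$$\mathcal E=\|X_\omega\|_{\mathcal H}^2+c_1\big(2\langle\rho\dot\omega,\omega\rangle+\langle\mathcal D\omega,\omega\rangle\big)$$
satisfies
$$c\|X_\omega\|_{\mathcal H}^2\le\mathcal E\le CV\|X_\omega\|_{\mathcal H}^2,\qquad \dot{\mathcal E}\le-c\|X_\omega\|_{\mathcal H}^2+C\|F\|_{\mathcal W'}^2,$$
where $F$ is the load due to the twist and to $d$. The bending therefore multiplies the gain by at most a power of $V$. This completes item 2. Item 3 follows from item 2 and Lemma V.3. □

## VII. Numerical Value of the Exponent

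Exchanging the integrals in (7) gives
$$c_*=\sup_{x>0}\frac1\pi\int_0^l\sqrt{\frac{I_w\alpha_\phi}{GJ}}\;\Phi(\eta_\phi x)\,\mathrm dy,\qquad \Phi(x)=\frac12\int_0^\infty\log\Big|\frac{x+t}{x-t}\Big|\frac{\mathrm dt}{(1+t)^{3/2}}.$$
For $x>1$, integration by parts yields
$$\Phi(x)=\frac{2\arctan\sqrt{x-1}}{\sqrt{x-1}}-\frac1{\sqrt{x+1}}\log\frac{\sqrt{x+1}+1}{\sqrt{x+1}-1}.$$
Numerically, the maximum of $\Phi$ is about $0.811$, reached near $x=2.2$.

If $\eta_\phi$ is constant, then $c_*=n(0)\max\Phi$. The exponent is thus independent of the amount of damping. Let $N\sim n(0)V$ be the number of unstable modes. Up to factors $e^{o(N)}$, every two-channel controller then has a gain of at least $e^{N\max\Phi/2}$, or roughly $1.5^N$, whatever the coupling. For the wings of Theorem III.2(3), the optimal gain is $e^{2N\max\Phi}$, or roughly $5.06^N$. This is about 14 dB per unstable mode.

## VIII. Conclusion

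For the linear wing model (3) with a destabilizing static aerodynamic moment, no causal tip controller can prevent an exponential growth of the disturbance gain with the airspeed. With three tip channels, finite-dimensional linear controllers achieve this order of growth. For uncoupled wings with dissipative bending load, they also achieve the optimal exponent.

Two questions are not settled here. For coupled wings, the three-channel exponent is only located between $c_*/3$ and $2c_*$. For two channels, an upper bound has been proved only when $\gamma_\phi=0$ and $\gamma_\omega\le0$.
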